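# A Sharp Computational Threshold for Adversarially Robust Improper Learning of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-independent agnostic learning of linear classifiers under $L_p$ perturbations, with no restriction on the form of the hypothesis. The complexity changes abruptly when the learner must be robust to more than *half* the radius of the benchmark. For $2\le p<\infty$, a fixed small radius and any number of labels, the problem is solvable in polynomial time below this threshold and is NP-hard above it. Above the threshold, three labels suffice for NP-hardness, and we determine the optimal running time exponent, up to a constant factor, under randomized ETH. For $L_\infty$ perturbations, that exponent drops quadratically in the inverse radius once the threshold is crossed. The same tight lower bounds hold for improper learning of halfspaces under the worst-class robust risk.

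## 1 Introduction

Linear classifiers are the simplest setting in which to ask how much computation adversarial robustness requires. Diakonikolas, Kane and Manurangsi [DKM20] studied this question for *proper* agnostic learning of halfspaces. Their learner competes with the best halfspace at perturbation radius $\gamma$, is itself robust at radius $(1-\nu)\gamma$, and has running time exponential in $1/\gamma^2$. For $L_\infty$ perturbations and a small constant $\nu$, they proved under Gap-ETH that proper learners cannot improve on this exponent. They asked whether improper learners can be much faster, and what happens when $\nu$ is large.

We show that, with three or more labels, these two questions have a common answer, which depends on whether $\nu<1/2$.

We first fix terminology. Let $2\le p\le\infty$ and $1/p+1/q=1$, and let $\mathbb B_p^d$ be the $L_p$ unit ball of $\mathbb R^d$. Write
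$$\bar p=p\ \text{ if } p<\infty,\qquad \bar p=\ln d\ \text{ if } p=\infty .$$
Let $\mathcal D$ be a distribution on $\mathbb B_p^d\times[K]$. The *robust risk* of $h:\mathbb R^d\to[K]$ at radius $r$ is
$$\mathcal R_r(h)=\Pr_{(x,y)\sim\mathcal D}\big[\exists z:\ \|z-x\|_p\le r,\ h(z)\ne y\big].$$
A linear classifier is a function $h_W(x)=\arg\max_c\langle w_c,x\rangle$, with ties going to the smallest label. Halfspaces are the case $K=2$. Let $\mathrm{OPT}_\gamma=\inf_W\mathcal R_\gamma(h_W)$.

A *$\nu$-robust $\alpha$-agnostic learner* draws samples from $\mathcal D$ and, with probability at least $2/3$, outputs $h$ such that
$$\mathcal R_{r}(h)\le\alpha\cdot\mathrm{OPT}_\gamma+\epsilon,\qquad\text{where } r:=(1-\nu)\gamma .$$
We omit $\alpha$ when it equals $1$. The hypothesis may be any deterministic program. The running time of a learner bounds both its training time and the time to evaluate $h$ at a point. Throughout, $d\ge3$, $\gamma\le1$, $\epsilon\le1/2$, and finite parameters are rational.

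Let $A_W$ be the set of labels that $h_W$ outputs somewhere. Let $S_W$ be the set of examples that $h_W$ classifies robustly at radius $\gamma$. The minimum of $\langle w,z\rangle$ over $\|z-x\|_p\le\gamma$ is $\langle w,x\rangle-\gamma\|w\|_q$, which gives the following.

**Fact 1.** *For distinct $a,b\in A_W$, the vector $u_{ab}=(w_a-w_b)/\|w_a-w_b\|_q$ is well defined. Every $(x,y)\in S_W$ satisfies $\langle u_{yb},x\rangle\ge\gamma$ for all $b\in A_W\setminus\{y\}$. Conversely, if $\langle w_y-w_c,x\rangle>\gamma\|w_y-w_c\|_q$ for all $c\ne y$, then $(x,y)\in S_W$.*

### 1.1 Our Contributions

Our main result locates the boundary between polynomial time and NP-hardness.

**Theorem 2 (Threshold at Half the Radius).** *Fix $2\le p<\infty$ and $0<\nu<1$.*

*(a) If $\nu>1/2$, then for every fixed $\gamma>0$ there is a $\nu$-robust agnostic learner with running time $\mathrm{poly}(d,K,1/\epsilon)$.*

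*(b) If $\nu<1/2$, then for every sufficiently small fixed $\gamma>0$ there is a constant $\delta>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no $\nu$-robust $(1+\delta)$-agnostic learner runs in time $\mathrm{poly}(d,K)$, even for $\epsilon=\delta$. This part also holds for $p=\infty$.*

The hardness does not require many labels. With three labels we obtain matching upper and lower bounds on the exponent.

**Theorem 3 (Tight Running Time for Three Labels).** *Let $K=3$, $2\le p\le\infty$ and $0<\nu<1/2$.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no $\nu$-robust agnostic learner runs in time $\mathrm{poly}(d,1/\gamma,1/\epsilon)$.*

*(b) Assuming randomized ETH, there are $c,\gamma_0>0$, depending only on $\nu$, such that for every fixed $\gamma\le\gamma_0$ no $\nu$-robust agnostic learner runs in time $O\big((d/\epsilon)^{c\bar p/\gamma^2}\big)$.*

*(c) There is a $\nu$-robust agnostic learner with running time $(1/\epsilon)^{O(\bar p/(\nu\gamma)^2)}\,\mathrm{poly}(d)$.*

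Part (c) is an adaptation of the algorithm of [DKM20]. Part (b) says that no choice of hypothesis representation improves its exponent by more than a constant factor. It also extends their separation between norms to all learners. At a fixed small radius, every finite $p$ admits polynomial time, whereas $p=\infty$ requires quasi-polynomial time.

For $p=\infty$, the threshold appears in the exponent.

**Theorem 4 (Faster Learning Below the Threshold).** *Let $p=\infty$, and fix $K$ and $1/2<\nu\le1$. There is a $\nu$-robust agnostic learner with running time $(1/(\gamma\epsilon))^{O(\ln d/\gamma)}$.*

Thus, with three labels, retaining $49\%$ of the radius costs an exponent of $O(\ln d/\gamma)$, while retaining $51\%$ costs $\Theta(\ln d/\gamma^2)$.

Finally, consider halfspaces with equally likely labels. The *worst-class robust risk* of $h$ is the larger of its two robust risks conditioned on the label.

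**Theorem 5 (Halfspaces).** *Suppose that both the learner and the benchmark are measured by worst-class robust risk. Then all three parts of Theorem 3 hold for $K=2$ and every $0<\nu<2/3$. The learner in part (c) is proper.*

Our lower bounds have two limitations. They do not apply to two labels under the ordinary robust risk. Also, Theorems 3 and 5 use a small additive error. They extend to $\alpha=1+\epsilon$, but we do not prove them for constant $\alpha>1$. For many labels, Appendix A treats every $\alpha<2$.

### 1.2 Related Work

The closest works are [DKM19, DKM20], whose lower bounds concern proper learners. Earlier NP-hardness results for halfspaces also restrict the hypothesis, for example to halfspaces [FGRW12] or to constant-degree polynomial thresholds [BGS18]. Hardness against unrestricted hypotheses was known from assumptions on random constraint satisfaction [Dan16] or on lattices [Tie23]. For the standard risk, there are barriers to basing such hardness on $\mathrm{NP}\ne\mathrm{RP}$ [ABX08]. Cryptographic separations between robust and standard learning appear in [BLPR19, DNV19]. Without robustness, polynomial approximation gives improper learners for halfspaces with an exponent nearly linear in $1/\gamma$ [SSS10].

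On a finite data set, the best robust classifier *among all functions* corresponds to a maximum independent set in a conflict graph [DDB+23, GSP+25]; see also [GKK14, BCM19]. Dai et al. [DDB+23] note that this graph is bipartite for two labels, and that independent set is NP-hard in general. We build on this connection. A learning lower bound needs more: a *linear* classifier must attain the optimum, and it must do so at a radius almost twice that of the learner.

A factor of two in the radius also occurs in detection [Tra22] and in transductive robust learning [MHS22]. We credit individual tools where they are used.

### 1.3 Organization

Section 2 contains the algorithms. Section 3 collects background for the lower bounds, which are proved in Section 4. Section 5 lists open problems.

## 2 Upper Bounds: From Fractional Labelings to Robust Hypotheses

In this section we fix $W$ with $\Pr[S_W]\ge1-\mathrm{OPT}_\gamma-\epsilon$. We prove error bounds of the form $\mathrm{OPT}_\gamma+O(\epsilon)$, which suffice after rescaling $\epsilon$.

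### 2.1 A Short List of Directions

We use Gentile's online learner, in the form employed in [DKM20].

**Theorem 6 ([Gen01]).** *For $0<\gamma'<\gamma$ there is a polynomial time online algorithm that proposes a vector $\hat u_t\in\mathbb B_q^d$ before seeing each example $(x_t,b_t)\in\mathbb B_p^d\times\{\pm1\}$, with the following guarantee. If some $u\in\mathbb B_q^d$ has $b_t\langle u,x_t\rangle\ge\gamma$ for all $t$, then $b_t\langle\hat u_t,x_t\rangle<\gamma'$ in at most $M=O(\bar p/(\gamma-\gamma')^2)$ rounds.*

We call such rounds *mistakes*. The next lemma is a variant of the online-to-agnostic reduction of [DKM20].

**Lemma 7.** *In time $(K/\epsilon)^{O(M)}\mathrm{poly}(d)$ one can compute a set $\mathcal U=-\mathcal U\subseteq\mathbb B_q^d$ of size $(K/\epsilon)^{O(M)}$ such that the following holds with probability $0.99$. There are a set $S'\subseteq S_W$ with $\Pr[S_W\setminus S']\le\epsilon$ and vectors $\hat u_{ab}=-\hat u_{ba}\in\mathcal U$ such that*
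$$\langle\hat u_{yb},x\rangle\ge\gamma'\qquad\text{for all }(x,y)\in S',\ b\in A_W\setminus\{y\}.$$

*Proof.* Let $\xi=\epsilon/K^2$. For each label $a$, repeat the following trial $\lceil\xi^{-M}\ln(100K^2)\rceil$ times. Draw $M$ examples, relabel them $+1$ if $y=a$ and $-1$ otherwise, and feed them to a fresh copy of the online algorithm. Add its $M+1$ proposals and their negatives to $\mathcal U$.

Fix $a<b$ in $A_W$. Call an example *useful* for $\hat u$ if it lies in $S_W$, has label $a$ or $b$, and is a mistake for $\hat u$. Call $\hat u$ *bad* if its useful examples have probability more than $\xi$.

With probability at least $\xi^M$, a trial for $a$ either proposes a vector that is not bad or draws $M$ useful examples in a row. In the second case its final proposal is not bad. Otherwise we could extend the sequence to one with $M+1$ mistakes on which $u_{ab}$ has margin $\gamma$.

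Hence, with probability $0.99$, every pair has a vector $\hat u_{ab}\in\mathcal U$ that is not bad. Obtain $S'$ from $S_W$ by removing the useful examples of these vectors. ∎

*Proof of part (c) of Theorems 3 and 5.* Apply Lemma 7 with $\gamma'=(1-\nu/2)\gamma>r$. Enumerate all nonempty $A\subseteq[K]$ and all choices of $\hat u_{ab}=-\hat u_{ba}\in\mathcal U$ for distinct $a,b\in A$. Each choice defines a hypothesis. It outputs the label $a\in A$ with $\langle\hat u_{ab},z\rangle>0$ for all $b\in A\setminus\{a\}$ if there is one, and label $1$ otherwise.

Call $(x,y)$ certified if $y\in A$ and $\langle\hat u_{yb},x\rangle\ge\gamma'$ for all $b\in A\setminus\{y\}$. Certified examples are classified robustly at radius $r$, and some choice certifies all of $S'$. Return the choice that certifies the largest fraction of a fresh sample. Hoeffding's inequality and a union bound complete the proof.

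For Theorem 5, let $W$ be nearly optimal for the worst-class risk, and maximize the smaller of the two class-conditional certified fractions. If $|A_W|=1$, the benchmark has risk $1$. We may therefore take $A=[2]$, so the output is a halfspace. ∎

### 2.2 Exponential Clocks

Both remaining algorithms compute real-valued scores and round them by the method of [KT02, BNS13].

**Lemma 8.** *Let $g_1,\dots,g_K$ be real functions, let $Z_1,\dots,Z_K$ be independent standard exponential variables, and put $h(z)=\arg\max_c g_c(z)/Z_c$. Let $a_1,\dots,a_K\ge0$. Suppose that on a set $B$ we have $g_y\ge a_y$, and $g_c\le a_c$ for all $c\ne y$. Then the event*
$$a_y/Z_y>a_c/Z_c\quad\text{for all }c\ne y \tag{1}$$
*implies $h\equiv y$ on $B$. Its probability is at least $\min\{a_y,\,1-\sum_{c\ne y}a_c\}$.*

*Proof.* The implication is immediate, and for the probability bound we may assume $a_y>0$. Put $a=\sum_{c\ne y}a_c$. The variable $Z_c/a_c$ is exponential with rate $a_c$, so (1) has probability $a_y/(a_y+a)$. This is at least $a_y$ if $a_y+a\le1$, and at least $1-a$ otherwise. ∎

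We will also use that a $[0,1]$-valued variable with mean $\mu$ is at least $\mu-\epsilon$ with probability at least $\epsilon$. So the best of $O(1/\epsilon)$ independent draws is at least $\mu-\epsilon$ with probability $0.99$.

### 2.3 Polynomial Time for Any Number of Labels

For a finite set $\mathcal U=-\mathcal U\subseteq\mathbb B_q^d$, define the seminorm $|x|_{\mathcal U}=\max_{u\in\mathcal U}\langle u,x\rangle$. It satisfies $|x|_{\mathcal U}\le\|x\|_p$. We need a dimension-free covering bound of a standard type (cf. [Zha02]).

**Lemma 9.** *Let $2\le p<\infty$ and $0<\theta\le1$. Then $\mathbb B_p^d$ can be partitioned into at most $N=(|\mathcal U|+1)^{(4/\theta)^p}$ cells of $|\cdot|_{\mathcal U}$-diameter at most $\theta$.*

*Proof.* Given $x\in\mathbb B_p^d$, start with $C_0=\mathbb R^d$, and let $x_t$ be the point of $C_t$ with least $L_p$ norm. Stop if $|x-x_t|_{\mathcal U}\le\theta/2$. Otherwise take the first $u\in\mathcal U$ with $\langle u,x-x_t\rangle>\theta/2$, and set
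$$C_{t+1}=C_t\cap\{z:\langle u,z-x_t\rangle\ge\theta/2\}.$$
Every $C_t$ contains $x$, so $\|x_t\|_p\le1$. Also $\|x_{t+1}-x_t\|_p\ge\theta/2$, and the midpoint of $x_t$ and $x_{t+1}$ lies in $C_t$. Clarkson's inequality gives
$$\|x_t\|_p^p+(\theta/4)^p\le\Big\|\frac{x_t+x_{t+1}}2\Big\|_p^p+\Big\|\frac{x_t-x_{t+1}}2\Big\|_p^p\le\frac{\|x_t\|_p^p+\|x_{t+1}\|_p^p}{2}.$$
So the process stops within $(4/\theta)^p$ steps. Its final point is determined by the sequence of chosen vectors. Group the points $x$ by this sequence. ∎

*Proof of Theorem 2(a).* Here $2r<\gamma$. Put $\theta=(\gamma-2r)/4$ and $\gamma'=\gamma-\theta$. A maximum over an empty set is taken to be $0$. The algorithm is as follows.

1. Compute $\mathcal U$ by Lemma 7, and let $N$ be as in Lemma 9.
2. Draw $m=O(NK/\epsilon^2)$ fresh examples $(x_i,y_i)$.
3. Maximize $\frac1m\sum_if_i$ over $f\in[0,1]^m$, subject to $\sum_c g_{i,c}\le1$ for all $i$, where
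$$g_{i,c}=\max\{f_j:\ y_j=c,\ |x_j-x_i|_{\mathcal U}\le2r+2\theta\}.$$
This is a linear program with auxiliary variables.
4. Define $g_c(z)=\max\{f_j:\ y_j=c,\ |x_j-z|_{\mathcal U}\le r+\theta\}$.
5. Draw $O(1/\epsilon)$ vectors of clocks. Call $i$ certified if (1) holds with $y=y_i$, $a_y=f_i$, and $a_c=g_{i,c}$ for $c\neq y$. Output the hypothesis $h$ of Lemma 8 for the draw that certifies the most indices.

For fixed $p,\gamma,\nu$, both $|\mathcal U|$ and $N$ are polynomial in $K/\epsilon$. This gives the running time.

With probability $0.97$, Lemma 7 succeeds and the sample has two properties. First, at least a $1-\mathrm{OPT}_\gamma-3\epsilon$ fraction of it lies in $S'$. Second, its empirical distribution over (cell, label) pairs is within total variation distance $\epsilon$ of the true one.

The indicator vector of $S'$ is feasible in Step 3. Indeed, differently labeled points of $S'$ are at $|\cdot|_{\mathcal U}$-distance at least $2\gamma'$. On the other hand, two points within $2r+2\theta$ of the same $x_i$ are at distance at most
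$$4r+4\theta=2\gamma-4\theta<2\gamma'.$$
This is where $\nu>1/2$ is used. The optimum is therefore at least $1-\mathrm{OPT}_\gamma-3\epsilon$.

On the set $B_i=\{z:|z-x_i|_{\mathcal U}\le r+\theta\}$ we have $g_{y_i}\ge f_i$, and $g_c\le g_{i,c}$ by the triangle inequality. Moreover,
$$f_i\le g_{i,y_i}\le1-\sum_{c\ne y_i}g_{i,c}.$$
By Lemma 8, index $i$ is certified with probability at least $f_i$, and in that case $h\equiv y_i$ on $B_i$. So, with probability $0.99$, the output certifies at least a $1-\mathrm{OPT}_\gamma-4\epsilon$ fraction of the sample.

If $(x,y)$ has the same cell and label as a certified example $i$, then the $L_p$ ball of radius $r$ around $x$ lies in $B_i$. The total variation bound now gives $\mathcal R_r(h)\le\mathrm{OPT}_\gamma+5\epsilon$. ∎

### 2.4 A Smaller Exponent for $L_\infty$ Perturbations

Lemma 9 is unavailable for $p=\infty$. Instead, we obtain the scores by combining polynomial approximation, as in [SSS10], with a moment relaxation [Las01].

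**Lemma 10.** *Let $\theta=\gamma/2-r>0$ and $0<\xi\le1/2$. There is a polynomial $P$ of degree $O(\theta^{-1}\log(1/(\theta\xi)))$ that is nondecreasing on $[-2,2]$ and satisfies $P(-2)=0$, $P(r)\le\xi$, $P(\gamma-r)\ge1-\xi$ and $P(2)=1$.*

*Proof.* Let $T_j$ be the Chebyshev polynomial of degree $j$, and put
$$Q(t)=T_j\big(1+\tfrac29(\theta^2-(t-\gamma/2)^2)\big).$$
On $[-2,2]\setminus(r,\gamma-r)$ we have $|Q|\le1$. For $|t-\gamma/2|\le\theta/2$ we have $Q(t)\ge T_j(1+\theta^2/6)\ge\frac12(1+\theta/2)^j$. Hence $\int_{-2}^2Q^2\ge4/\xi$ for some $j=O(\theta^{-1}\log(1/(\theta\xi)))$. Take $P(t)=\int_{-2}^tQ^2\big/\int_{-2}^2Q^2$. ∎

*Proof of Theorem 4.* Take $\xi=\epsilon/K$, and let $k$ be the least even integer with $k\ge\deg P$. The algorithm tries every nonempty $A\subseteq[K]$, and we analyze the choice $A=A_W$. All sums and products over labels below range over $A$.

*The relaxation.* For $a<b$, let $(v^{ab}_+,v^{ab}_-)$ be a variable in the probability simplex of $\mathbb R^{2d}$. Put $u_{ab}=-u_{ba}=v^{ab}_+-v^{ab}_-$, which ranges over $\mathbb B_1^d$.

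Call a function on the product of these simplices *$j$-nonnegative* if it is a sum of terms of degree at most $j$, each a monomial times the square of a polynomial. The product of a $j$-nonnegative and a $j'$-nonnegative function is $(j+j')$-nonnegative.

Let $D=K(k+1)$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomial functions of degree at most $D$ that maps $1$ to $1$ and is nonnegative on $D$-nonnegative functions. These functionals form the feasible region of a semidefinite program of size $N=(K^2d)^{O(D)}$. Define
$$g_c(z)=\tilde{\mathbb E}\prod_{b\ne c}P(\langle u_{cb},z\rangle),\qquad g_c^\pm(x)=\tilde{\mathbb E}\prod_{b\ne c}P(\langle u_{cb},x\rangle\pm r).$$

*Robustness of the scores.* We claim that, for $x\in\mathbb B_\infty^d$ and $\|z-x\|_\infty\le r$,
$$0\le g_c^-(x)\le g_c(z)\le g_c^+(x)\le1. \tag{2}$$
A nonnegative affine function on a simplex is a nonnegative combination of the coordinates, so it is $1$-nonnegative. By the Markov–Lukács theorem, a polynomial of degree at most $k$ that is nonnegative on $[-2,2]$ equals $s_0(t)+(2-t)(2+t)s_1(t)$. Here $s_0$ and $s_1$ are sums of squares, and both terms have degree at most $k$.

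Therefore $P(\ell)$ and $P'(\ell)$ are $k$-nonnegative whenever $\ell$ is an affine function of $u_{cb}$ with values in $[-2,2]$. If $\ell\le\ell'$ are two such functions, then
$$P(\ell')-P(\ell)=(\ell'-\ell)\int_0^1P'\big((1-t)\ell+t\ell'\big)\,dt$$
is $(k+1)$-nonnegative, because Gaussian quadrature writes the integral as a finite positive combination. Telescoping shows that $\prod_bP(\ell'_b)-\prod_bP(\ell_b)$ is $D$-nonnegative when $\ell_b\le\ell'_b$ for all $b$. Applying this along the chain
$$-2\le\langle u_{cb},x\rangle-r\le\langle u_{cb},z\rangle\le\langle u_{cb},x\rangle+r\le2$$
proves (2).

*The objective.* For $y\in A$ let
$$\Phi(x,y)=\min\Big\{g_y^-(x),\ 1-\sum_{c\ne y}g_c^+(x)\Big\},$$
and let $\Phi(x,y)=0$ otherwise. This is a concave function of $\tilde{\mathbb E}$ with values in $[-K,1]$.

Suppose that $\tilde{\mathbb E}$ is evaluation at the vectors $u_{ab}$ of Fact 1. For any $x$, at most one label $c$ has $\langle u_{cb},x\rangle>0$ for all $b\neq c$. Every other label has $g_c^+(x)\le P(r)\le\xi$. Thus $\Phi\ge-K\xi$ everywhere. On $S_W$ the exceptional label is $y$, and $g_y^-(x)\ge P(\gamma-r)^K\ge1-K\xi$. So $\mathbb E_{\mathcal D}\Phi\ge\Pr[S_W]-\epsilon$.

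*The algorithm.* Maximize the empirical mean of $\Phi$ on $\mathrm{poly}(N/\epsilon)$ samples. The feasible region is bounded, and the uniform measure gives a strictly feasible point. The ellipsoid method therefore finds a feasible $\epsilon$-optimal solution in time $\mathrm{poly}(N/\epsilon)$.

Since $\Phi$ is a minimum of two affine functions of at most $N$ parameters, the family has pseudo-dimension $O(N)$. By uniform convergence [Hau92], the solution has $\mathbb E_{\mathcal D}\Phi\ge1-\mathrm{OPT}_\gamma-O(\epsilon)$ with probability $0.99$.

Round the scores $g_c$ by Lemma 8. Call $(x,y)$ certified if $y\in A$ and (1) holds with $a_y=g_y^-(x)$ and $a_c=g_c^+(x)$ for $c\ne y$. This happens with probability at least $\Phi(x,y)$, and by (2) it implies robust correctness at radius $r$. Draw $O(1/\epsilon)$ vectors of clocks for each $A$, and return the hypothesis that certifies the largest fraction of a fresh sample. Its risk is at most $\mathrm{OPT}_\gamma+O(\epsilon)$ with probability at least $0.9$.

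Since $\theta=(\nu-1/2)\gamma$, the running time is $\mathrm{poly}(N/\epsilon)=d^{O(\log(1/(\gamma\epsilon))/\gamma)}$. ∎

## 3 Additional Background for the Hardness Results

### 3.1 Hardness of Independent Set

We state randomized ETH in terms of the number of clauses. The sparsification lemma [IPZ01] shows that this is equivalent to the usual form.

**Hypothesis 11 (Randomized ETH).** *There is $c_0>0$ such that no bounded-error randomized algorithm decides 3SAT instances with $m$ clauses in time $O(2^{c_0m})$.*

The following grouping argument is standard (cf. [CHKX06]).

**Lemma 12.** *Given a 3SAT instance with $m$ clauses and $s\le m$, one can construct a graph on $n\le7s\,2^{3m/s}$ vertices that has an independent set of size $s$ if and only if the instance is satisfiable. The construction takes time polynomial in $m\,2^{m/s}$.*

*Proof.* Split the clauses into $s$ groups of size at most $\lceil m/s\rceil$. Create a vertex for each group and each satisfying assignment to its variables. Join two vertices if they belong to the same group or disagree on a variable. ∎

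**Theorem 13 ([PY91, ALM+98]).** *There are constants $\Delta$ and $\zeta>0$ such that the following is NP-hard. Given $s$ and an $n$-vertex graph of maximum degree at most $\Delta$, distinguish independence number at least $s$ from independence number less than $s-\zeta n$.*

### 3.2 Storing a Set in a Short Vector

Fix $\tau\in(0,1)$ and put $\kappa=250\gamma$.

**Definition 14.** Vectors $(a_v)_{v\in V}$ in $\mathbb B_p^D$ *encode $I\subseteq V$ on $J\subseteq V$* if there is $\omega\in\mathbb R^D$ such that
$$\|\omega\|_q\le\tau\qquad\text{and}\qquad\big|\langle\omega,a_v\rangle/\kappa-\mathbf 1_I(v)\big|\le\tau/16\quad\text{for all }v\in J.$$

The standard basis encodes every $I$ on every $J$ with $\kappa|J|\le\tau$, by taking $\omega=\kappa\mathbf 1_{I\cap J}$. To store the optimal number of elements we use a classical Riesz product.

**Lemma 15.** *Let $C=150000/\tau$ and $n=|V|$. Suppose that $\beta:=C\gamma\le1$ and $s\le p/\beta^2$. For some $D=O_\tau(n\gamma^{-2}e^{\beta^2s})$, one can sample vectors in $\mathbb B_p^D$, in time $\mathrm{poly}(D)$, that encode any fixed $s$-element set $I$ on $V$ with probability at least $0.98$.*

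*Proof.* Choose $D\ge100n\,e^{\beta^2s}(16/(\beta\tau))^2$ within a factor $2$ of this bound, and let $D'=\lceil D^{1/p}\rceil$. Draw independent uniform signs $\chi_{iv}$, and set $a_v=(\chi_{iv})_{i\le D}/D'$. Define
$$\pi_i=\prod_{v\in I}(1+\beta\chi_{iv})\ge0,\qquad\omega=\frac{\kappa D'}{\beta D}\,\pi .$$
Then $\mathbb E\pi_i=1$, $\mathbb E\pi_i^2\le e^{\beta^2s}$, and $\mathbb E[\pi_i\chi_{iv}]=\beta\mathbf 1_I(v)$.

So $\langle\omega,a_v\rangle/\kappa=\frac1{\beta D}\sum_i\pi_i\chi_{iv}$ has mean $\mathbf 1_I(v)$ and variance at most $e^{\beta^2s}/(\beta^2D)$. By Chebyshev's inequality, all $n$ approximation conditions hold with probability $0.99$.

By Hölder's inequality, $\mathbb E\pi_i^q\le(\mathbb E\pi_i)^{2-q}(\mathbb E\pi_i^2)^{q-1}\le e^{(q-1)\beta^2s}$. By Markov's inequality, with probability $0.99$,
$$\|\pi\|_q\le100D^{1/q}e^{\beta^2s/p}\le300D^{1/q}.$$
Since $D'\le2D^{1/p}$, this gives $\|\omega\|_q\le600\kappa/\beta=\tau$. ∎

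## 4 Tight Running Time Lower Bounds

Let $G=(V,E)$ be a graph. Our reduction uses label names $v^+,v^-$ for $v\in V$ and $e^*$ for $e\in E$, interpreted in one of two ways. In the *private palette* all these labels are distinct. In the *shared palette* $v^+=1$, $v^-=2$ and $e^*=3$ for all $v$ and $e$.

**Theorem 16 (Hardness Reduction).** *For every $0<\nu<1/2$ there is $\tau\in(0,1)$ such that the following holds for all $2\le p\le\infty$ and $\gamma\le1/250$. Let $\ell=5(\lceil3/\gamma\rceil+1)$. Given $G$, a palette with $K$ labels, and vectors $(a_v)_{v\in V}$ in $\mathbb B_p^D$, one can construct $n'=|V|+2\ell|E|$ labeled examples in $\mathbb B_p^{K(D+1)}$, in time polynomial in the input size and $1/\gamma$. The uniform distribution on these examples has two properties.*

- *(Completeness) Let $I$ be an independent set. Suppose that the vectors encode $I$ on $V$ (shared palette) or on every closed neighborhood (private palette). Then $\mathrm{OPT}_\gamma\le1-(|I|+\ell|E|)/n'$.*
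- *(Soundness) From at most $2n'$ evaluations of any function $h$, one can compute in polynomial time an independent set of $G$ of size at least $(1-\mathcal R_r(h))n'-\ell|E|$.*

We first derive the lower bounds from this theorem.

*Proof of Theorem 2(b).* Take an instance from Theorem 13. Use the private palette and the standard basis, which satisfies the encoding condition once $250\gamma(\Delta+1)\le\tau$. Both $d$ and $K$ are polynomial in $n$, and $n'\le(1+\ell\Delta)n$.

Put $\delta=\epsilon=\zeta/(2+2\ell\Delta)$. A successful learner has $\mathcal R_r(h)\le\mathrm{OPT}_\gamma+2\delta$. If $G$ has an independent set of size $s$, we therefore recover one of size at least $s-2\delta n'\ge s-\zeta n$. In the other case no such set exists. A polynomial time learner thus gives an RP algorithm. ∎

*Proof of Theorem 3(a) and (b).* Use the shared palette, the vectors of Lemma 15, and $\epsilon=1/(2n')$. Theorem 16 then yields the following statement, in which all polynomials have absolute degree.

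> $(\star)$ Suppose that $C\gamma\le1$ and $s\le p/(C\gamma)^2$. If an $n$-vertex graph has an independent set of size $s$, we can find one with probability at least $0.6$ in time $\mathrm{poly}(n,d,1/\gamma)\cdot T$. Here $T$ is the learner's running time for $d=O(n\gamma^{-2}e^{(C\gamma)^2s})$ and $1/\epsilon=\mathrm{poly}(n/\gamma)$.

For (a), take $\gamma=1/(C\lceil\sqrt s\rceil)$. All parameters are then polynomial in $n$.

For (b), fix $\gamma\le\gamma_0\le1/C$, and suppose that $T=O((d/\epsilon)^{c\bar p/\gamma^2})$. We solve 3SAT using Lemma 12 and $(\star)$.

If $p<\infty$, take the constant $s=\lfloor p/(C\gamma)^2\rfloor\ge p/(2C^2\gamma^2)$. Then $n=O(2^{3m/s})$ and $d=O(n)$. The total time is $O(2^{\rho m})$, where, for an absolute constant $C'$,
$$\rho\le\frac{C'(1+cp/\gamma^2)}{s}\le2C'C^2(\gamma_0^2+c).$$
For small enough $c$ and $\gamma_0$ we get $\rho<c_0$, contradicting Hypothesis 11.

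If $p=\infty$, take $s=\lceil\sqrt m/\gamma\rceil$. For large $m$, each of $\ln n$, $\ln d$ and $\ln(1/\epsilon)$ is $O(\gamma\sqrt m)$, with constants depending only on $\nu$. The total time is $\exp(O(cm)+O(\sqrt m))$, which is again a contradiction for small $c$. ∎

### 4.1 Overview of Techniques

Two examples *conflict* if they have different labels and lie within distance $2r$. No function classifies both robustly, since it has only one value at their midpoint. We arrange conflicts along a subdivision of $G$, so that the values of any good hypothesis at the midpoints reveal a large independent set. Memorizing the support would be optimal for the standard risk, but it does not resolve these conflicts.

The difficulty is completeness. Each edge becomes a path on which a linear classifier must be able to protect either all odd or all even examples. Consider three collinear points at spacing $2r$, labeled $a,c,b$. A classifier can protect the middle point by predicting $c$ throughout. It can instead protect both outer points by placing an $a$–$b$ boundary through the middle. That boundary has margin $2r$, which is enough for the benchmark when $2r>\gamma$.

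In this regime, therefore, one of the two labels alternating along a path can be renamed at no cost. Three renamings,
$$(1,2)\to(3,2)\to(3,1)\to(2,1),$$
exchange the two labels. This permits odd cycles of conflicts, which are impossible with two labels.

A small part of the weight vectors stores the independent set and selects the behavior of every path. By Lemma 15, it can store $\Theta(\bar p/\gamma^2)$ vertices.

### 4.2 The Reduction

Choose a rational $\tau\in(0,1)$ with $\frac{1+\tau}{1-\tau}<2(1-\nu)$. Then choose a rational constant $\lambda_0$ with
$$\frac{1+\tau}{1-\tau}<2^{-1/q}\lambda_0\le2(1-\nu). \tag{3}$$
Put $\lambda=\lambda_0\gamma\le4\gamma$ and $L=\lceil3/\gamma\rceil$. We write $\mathbf e_c$ for the basis vectors of $\mathbb R^K$.

**Score maps.** A *score map* is an affine map $F:\mathbb R^V\to\mathbb R^K$, written $F_c(\sigma)=t_c+\sum_vb_{c,v}\sigma_v$. We represent it by the point
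$$x(F)=\lambda\Big(t_c,\ \kappa^{-1}\sum_vb_{c,v}a_v\Big)_{c\in[K]}\in(\mathbb R^{1+D})^K,$$
which depends linearly on $F$. An example *at $F$* is an example whose point is $x(F)$.

**Vertex examples.** For $v\in V$, let $P^v=4(1-\sigma_v)\mathbf e_{v^-}+4\sigma_v\mathbf e_{v^+}$. Place an example $X_v$ with label $v^+$ at $P^v$.

**Types.** Fix an edge $e=(u,v)$, oriented arbitrarily. An independent set gives $(\sigma_u,\sigma_v)$ one of three *states*: $00$, $10$ or $01$. An affine function of $(\sigma_u,\sigma_v)$ can take arbitrary values on these states, and is determined by them.

A *type* $T$ assigns a label to each state. A score map *has type $T$* if, in every state, the score of the assigned label exceeds all other scores by at least $1$. The maps of a given type form a convex set. We use five types.

| | state $00$ | state $10$ | state $01$ |
|---|---|---|---|
| $T_0$ | $u^-$ | $u^+$ | $u^-$ |
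| $T_1$ | $u^+$ | $u^+$ | $u^-$ |
| $T_2$ | $e^*$ | $e^*$ | $u^-$ |
| $T_3$ | $e^*$ | $e^*$ | $v^+$ |
| $T_4$ | $v^-$ | $v^-$ | $v^+$ |

The map $P^u$ has type $T_0$, and $P^v$ has type $T_4$.

For $1\le i\le4$, type $T_i$ arises from $T_{i-1}$ by replacing one label $a$ with a different label $b$ in some of the states. Let $M_i$ equal $4\mathbf e_a+4\mathbf e_b$ in the states that change. In an unchanged state with label $c$, let it equal $4\mathbf e_c$. Let $\Lambda_i$ be the constant map $\frac12(\mathbf e_b-\mathbf e_a)$.

Then $M_i-\Lambda_i$ has type $T_{i-1}$, and $M_i+\Lambda_i$ has type $T_i$. Indeed, in a changing state the two nonzero scores are $4.5$ and $3.5$, in the required order. In an unchanged state the assigned label scores at least $3.5$, and the others score at most $0.5$.

**The path of an edge.** Define five segments of score maps, numbered $0$ to $4$:
$$[P^u,\,M_1-\Lambda_1],\qquad[M_i+\Lambda_i,\,M_{i+1}-\Lambda_{i+1}]\ \ (i=1,2,3),\qquad[M_4+\Lambda_4,\,P^v].$$
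By convexity, every map on segment $i$ has type $T_i$. Take $L+1$ equally spaced maps on segment $i$, including its endpoints. At each of them place a *pair* of examples: first one labeled $T_i(01)$, then one labeled $T_i(10)$.

Listing the pairs in order gives a path from $X_u$ to $X_v$ with $\ell=5(L+1)$ internal pairs. Finally, move five examples, keeping their labels and their order on the path.

| example | label | moved to |
|---|---|---|
| last of segment 0 | $u^+$ | $M_1$ |
| first of segment 1 | $u^-$ | $M_1$ |
| first of segment 2 | $u^-$ | $M_2$ |
| last of segment 2 | $e^*$ | $M_3$ |
| first of segment 4 | $v^+$ | $M_4$ |

This completes the construction. Each map involves at most five labels and satisfies $|t_c|\le4.5$ and $\sum_v|b_{c,v}|\le8$. Since $\kappa=250\gamma\le1$,
$$\|x(F)\|_p\le4\gamma\cdot5\,(4.5+8/\kappa)\le250\gamma/\kappa=1 .$$

### 4.3 Completeness

Let $\sigma=\mathbf 1_I$. For a label $c$, let $J_c$ be the set of $v$ such that $b_{c,v}\ne0$ in some map of the construction. In the private palette, $J_c$ lies in a closed neighborhood. So in either palette there is a vector $\omega_c$ as in Definition 14 for $J_c$. Let $w_c$ equal $(1,\omega_c)$ in block $c$ and zero elsewhere.

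For every map $F$ in the construction and all $c\ne c'$,
$$\big|\langle w_c,x(F)\rangle-\lambda F_c(\sigma)\big|\le\lambda\tau/2,\qquad\|w_c-w_{c'}\|_q\le2^{1/q}(1+\tau).$$
Suppose that an example at $F$ has a label $y$ whose score $F_y(\sigma)$ leads by at least $1$. By (3), for every $c\ne y$,
$$\langle w_y-w_c,x(F)\rangle\ge\lambda(1-\tau)>\gamma\|w_y-w_c\|_q .$$
By Fact 1, the example lies in $S_W$. This applies to $X_v$ for every $v\in I$.

Now fix an edge, and let $\phi$ be its state. In each pair of segment $i$, *select* the example labeled $T_i(\phi)$. There is one, because $T_i(00)\in\{T_i(10),T_i(01)\}$. A selected example that was not moved sits at a map of type $T_i$, so its label leads by at least $1$. For the moved examples:

- The two examples at $M_1$ are selected only in states $10$ and $01$, respectively. The step $T_0\to T_1$ changes only state $00$.
- The examples at $M_2$ and $M_4$ are selected only in state $01$. The steps $T_1\to T_2$ and $T_3\to T_4$ leave this state unchanged.
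- The example at $M_3$ is selected only in states $00$ and $10$. The step $T_2\to T_3$ changes only state $01$.

So a moved example is selected only in an unchanged state, where its label leads by $4$. Altogether, $S_W$ contains at least $|I|+\ell|E|$ examples.

### 4.4 Soundness

The table of types shows that consecutive examples on a path have different labels, in both palettes. This includes the endpoints $X_u$ and $X_v$. Their distance falls into one of three cases:

- They sit at the same map, and the distance is $0$.
- They sit at neighboring maps of a segment, and the distance is at most $2/L\le2r$.
- They sit at $M_i$ and $M_i\pm\Lambda_i$, and the distance is $\|x(\Lambda_i)\|_p=2^{-1/q}\lambda\le2r$ by (3).

Hence consecutive examples conflict.

Evaluate $h$ at the midpoints of all $(2\ell+1)|E|\le2n'$ path edges. Let $Q$ be the set of examples whose label agrees with $h$ at all their incident midpoints. No two consecutive examples lie in $Q$. Every example that $h$ classifies robustly at radius $r$ lies in $Q$, so $|Q|\ge(1-\mathcal R_r(h))n'$.

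We finish with the usual argument for even subdivisions [Pol74]. Let $U=\{v:X_v\in Q\}$, and let $j$ be the number of edges inside $U$. Each path has at most $\ell$ internal examples in $Q$, and at most $\ell-1$ if both its endpoints are in $Q$. Thus $|Q|\le|U|+\ell|E|-j$. Deleting one endpoint of each edge inside $U$ leaves an independent set of size at least $|U|-j\ge|Q|-\ell|E|$. This proves Theorem 16. ∎

### 4.5 Halfspaces Under the Worst-Class Risk

With two labels the conflict graph is bipartite. The worst-class risk, however, prescribes how a minimum vertex cover is split between the two sides. That constrained problem is NP-hard [CK03], and we realize a weighted version of it by halfspaces.

*Proof of Theorem 5(a) and (b).* By complementing the graph, it suffices to prove $(\star)$ for cliques. We may assume $1\le s<n$ and $\binom s2\le|E|$.

Since $\nu<2/3$, we can choose rational $\tau\in(0,1)$ and $\lambda_0$ with $\frac{1+\tau}{1-\tau}<\lambda_0\le3(1-\nu)$. Let $\lambda=\lambda_0\gamma$, keep $\kappa$ and $L$ as before, and take the vectors $a_v$ from Lemma 15. Score maps are now scalar:
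$$F=t+\sum_vb_v\sigma_v,\qquad x(F)=\lambda\Big(t,\ \kappa^{-1}\sum_vb_va_v\Big).$$

**Construction.** A *pair* consists of a positive and a negative example. Each vertex $u$ has a group of pairs, starting with a pair at $P^u=2\sigma_u-1$. Each edge $e=\{u,v\}$ has a group, starting with a pair at $P^e=2\sigma_u+2\sigma_v-3$.

For each edge $e$ and each endpoint $u$, with other endpoint $v$, put $M=4\sigma_u+2\sigma_v-4$ and add the following.

- To the group of $u$, add pairs at $L+1$ equally spaced maps from $P^u$ to $M+1$. Also add a *split pair*, with its positive example at $M+1$ and its negative example at $M+\frac13$.
- To the group of $e$, add pairs at $L+1$ equally spaced maps from $M-1$ to $P^e$. Also add a split pair, with its positive example at $M-\frac13$ and its negative example at $M-1$.

All points have norm at most $3\gamma(5+6/\kappa)\le1$.

Give each vertex group weight $1$ and each edge group weight $n+1$. Divide the weight of a group equally among its pairs, and give both examples of a pair that share. Every share is at least $\mu=1/(n(L+2))$. Put
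$$Y=n+(n+1)|E|,\qquad Z=s+(n+1)\tbinom s2,$$
so that $1\le Z<Y$.

Add a positive *anchor* example at the constant map $1$, and a negative anchor at $-1$. Choose their weights so that the positive class has total weight $Y(Y-Z)$ and the negative class has total weight $YZ$. The distribution draws a uniform label, and then an example of that label in proportion to weight. Set $\epsilon=\mu/(3Y^2)$.

**Completeness.** Let $I$ be an $s$-clique, encoded by $\omega$, and let $\sigma=\mathbf 1_I$ and $w=(1,\omega)$. If an example at $F$ has label $y$ with $yF(\sigma)\ge1$, then
$$y\langle w,x(F)\rangle\ge\lambda(1-\tau)>\gamma\|w\|_q,$$
so it is classified robustly at radius $\gamma$.

On $(\sigma_u,\sigma_v)=00,01,10,11$, the map $M$ takes the values $-4,-2,0,2$. Checking the endpoints of the segments and the split pairs, and using convexity, we find that $yF(\sigma)\ge1$ for:

- the positive examples in the groups of the vertices and edges of $I$;
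- the negative examples in all other groups;
- both anchors.

The groups of the first kind have total weight $Z$. So the errors have weight at most $Y-Z$ in the positive class and at most $Z$ in the negative class. Both class-conditional risks are at most $1/Y$.

**Soundness.** We have $2/L\le2r$ and $\frac23\lambda\le2r$. This gives three kinds of conflicts.

1. The two examples of each pair conflict.
2. Call two pairs of a group *linked* if they sit at the same or neighboring maps of a segment. Also link each split pair to the ordinary pair at $M+1$ or $M-1$ in its group. For linked pairs, the positive example of each conflicts with the negative example of the other. Every group is connected under links.
3. The negative example at $M+\frac13$ conflicts with the positive example at $M-\frac13$.

Given $h$, let $Q$ be the set of non-anchor examples whose label agrees with $h$ at the midpoints of all their listed conflicts. As before, $Q$ contains no listed conflict, and it contains every robustly classified non-anchor example.

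Let $m_+$ and $m_-$ be the weights of the positive and negative non-anchor examples outside $Q$. If $h$ has worst-class risk at most $1/Y+\epsilon$, then
$$m_+\le Y-Z+\mu/3,\qquad m_-\le Z+\mu/3. \tag{4}$$
Every pair has an example outside $Q$. If some pair had both examples outside $Q$, then $m_++m_-\ge Y+\mu$, contradicting (4). So each pair has exactly one example in $Q$. Call its label the *sign* of the pair.

By the second kind of conflict, the sign is constant on each group. By the third kind, both endpoints of a positive edge are positive. The total weight $Z'$ of the positive groups is an integer, with $m_-=Z'$ and $m_+=Y-Z'$. So (4) forces $Z'=Z$.

Taking the remainder and quotient on division by $n+1$, we see that exactly $s$ vertices and $\binom s2$ edges are positive. These form an $s$-clique, which we read off from $Q$. Since $1/\epsilon=\mathrm{poly}(n/\gamma)$, this proves $(\star)$. ∎

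## 5 Conclusions and Open Problems

We have shown that half the benchmark's radius is a computational threshold for robust agnostic learning of multiclass linear classifiers. Above it, with three labels, the reduction from online learning has the optimal exponent among all learners. Below it, convex relaxations are much faster. Several questions remain.

- What is the complexity at exactly $\nu=1/2$?
- With three labels, do worst-case lower bounds persist when $\alpha>1$ and $\nu>0$ are both constant?
- Does Theorem 5 extend to $2/3\le\nu<1$?
- Is improper learning of halfspaces NP-hard under the ordinary robust risk? Distributions of polynomial support cannot show this, because their optimal classifier can be computed by a minimum cut.

## A Larger Approximation Ratios for Many Labels

For large $p$, a direct embedding preserves the whole approximation gap of Vertex Cover.

**Proposition 17.** *Let $\gamma\le1/4$ and $(2\Delta)^{1/p}<2(1-\nu)$. Suppose that there is a $\nu$-robust $\alpha$-agnostic learner with running time $\mathrm{poly}(d,K,1/\epsilon)$. Then, for every $\zeta>0$, Vertex Cover on graphs of maximum degree $\Delta$ has a randomized polynomial time $(\alpha+\zeta)$-approximation.*

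*Proof.* We may assume that the graph has an edge. Choose a rational $\lambda>\gamma$ with $\lambda(2\Delta)^{1/p}\le2r$. Give each vertex $u$ its own label and the point
$$x_u=\lambda\Big(2\mathbf e_u+\sum_{v\sim u}\mathbf e_v\Big).$$
Then $\|x_u\|_p\le4r\le1$. Take the uniform distribution on these $n$ examples.

For adjacent $u,v$, the vector $x_u-x_v$ has at most $2\Delta$ nonzero entries, each equal to $\pm\lambda$. So the two examples conflict.

Given a maximum independent set $I$, put $w_u=\mathbf e_u$ for $u\in I$ and $w_u=0$ otherwise. For $u\in I$ and $v\ne u$,
$$\langle w_u-w_v,x_u\rangle=2\lambda>\gamma\|w_u-w_v\|_q.$$
Hence $n\cdot\mathrm{OPT}_\gamma$ is at most the size of a minimum vertex cover.

Run the learner with $\epsilon=\zeta/n$. The vertices whose label disagrees with $h$ at some incident midpoint form a vertex cover. Its size is at most $n\mathcal R_r(h)\le\alpha n\cdot\mathrm{OPT}_\gamma+\zeta$. ∎

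For $p=\infty$ no degree bound is needed. Thus, for every $\nu<1/2$, every ratio $\alpha<\sqrt2$ is NP-hard by [KMS18]. The preprint [Ope26] extends this to every $\alpha<2$.

Under the Unique Games Conjecture, every ratio below $2$ is hard for Vertex Cover at some constant degree [AKS11]. So for every $\alpha<2$ and $\nu<1/2$, ratio $\alpha$ is then hard for all sufficiently large finite $p$. For the same $p$, Theorem 2(a) achieves ratio $1$ in polynomial time whenever $\nu>1/2$.
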